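# The Limits of Confidence in Strategyproof Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategyproof classification, self-interested agents label a shared set of points, and a mechanism chooses one classifier for all of them. When each agent's labels are realizable, a random dictator approximates the optimal risk within a factor of 2, but only in expectation. We ask how far this can be improved towards a guarantee that holds with high probability.

We show that the failure probability must decay polynomially. There is a concept class of VC dimension at most 4 with the following property. For $n$ equally weighted realizable agents and any $1\le t\le n/12$, every mechanism that is strategyproof in expectation exceeds $t$ times the optimal risk with probability $\Omega(t^{-4})$ on some dataset. For the same class, no such mechanism guarantees a ratio below $n/2-1$ with certainty, while a fixed dictator guarantees $n-1$.

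The random dictator can nevertheless be improved. For realizable agents and any concept class, running a rule of Meir on three random agents keeps the factor 2 in expectation and lowers the failure probability from $\Theta(t^{-1})$ to $O(t^{-2})$. This is optimal, up to a constant, among strategyproof mechanisms that return one of the agents' own classifiers.

**Keywords:** Mechanism design, Classification, Lower bounds, High-probability guarantees.

## 1 Introduction

Suppose that a learning algorithm is run once, on labels supplied by experts, and that its output is then used for years. A bound on the expected error is of limited comfort here, since we need the classifier that was actually chosen to be good. Learning theory therefore attaches a confidence parameter $\delta$ to its guarantees. Confidence is normally cheap: one repeats the algorithm about $\log(1/\delta)$ times and keeps the best result.

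Matters are different when the experts care about the outcome and may lie. Meir, Procaccia and Rosenschein [11] studied *strategyproof* (SP) mechanisms for this problem, and showed that letting a random expert choose the classifier gives a constant approximation for every concept class. They point out that this guarantee holds in expectation and need not hold with high probability. Repetition is not an obvious remedy, because the step that picks the best result depends on the reports and so invites manipulation.

We show that the difficulty is not specific to repetition or to dictators. In the worst case, every SP mechanism pays a polynomial price for confidence.

### 1.1 Restrictions on the domain

We work under two restrictions from [11]. The agents have *shared inputs*, and their labels are *individually realizable*, meaning that each agent agrees perfectly with some classifier in the class. Both restrictions help the mechanism, so they strengthen our lower bounds. Our upper bounds rely on them.

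As an example, consider a thousand clinics that must adopt one triage rule from an approved list. Each clinic labels the same archive of cases according to the rule it favors. Suppose that 990 clinics favor nearly identical rules and ten favor a very different one. A random dictator does well on average, but once in a hundred runs it imposes a rule whose risk is nearly a hundred times the optimum. We would like to make such an outcome impossible, or at least extremely rare.

### 1.2 Overview of our results

Say that a mechanism *fails at level $t$* if it returns a classifier whose risk is more than $t$ times the optimum. In this overview the agents have equal weights, and bounds on the failure probability refer to $2\le t\le n/12$. The theorems also allow unequal weights.

Section 3 treats simple mechanisms. The random dictator fails with probability $\Theta(1/t)$, and no lottery over deterministic SP mechanisms has a better worst-case rate. Strategyproofness in expectation allows more. We give a 2-approximation mechanism that fails with probability at most $3/(t-1)^2$, and we prove a matching $\Omega(t^{-2})$ bound for mechanisms that return a reported classifier.

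Section 4 contains the main result, which covers *all* mechanisms that are SP in expectation. For one fixed concept class, the worst-case failure probability is $\Omega(t^{-4})$, even if the mechanism is tailored to $t$. The best ratio that can be guaranteed with certainty lies between $n/2-1$ and $n-1$. For guarantees of this kind, randomization therefore gains at most a factor of about 2 over a fixed dictator.

For unrestricted SP mechanisms we do not determine the exact exponent of the failure probability. It lies between 2 and 4.

### 1.3 Related work

#### 1.3.1 Strategyproof classification

The model and the $2-\frac2n$ bound for realizable agents are from [11]. Without realizability, Meir, Almagor, Michaely and Rosenschein [10] prove a tight lower bound of $3-\frac2n$ on the expected ratio, by showing that the mechanism must be a random dictatorship. No such characterization holds for realizable agents, as the mechanism of Section 3.2 shows.

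#### 1.3.2 Facility location

The realizable setting is facility location on a subset of the binary cube. The closest earlier lower bound is the $\Omega(n)$ bound of Dokow, Feldman, Meir and Nehama [3] for *deterministic* mechanisms, a discrete counterpart of work by Schummer and Vohra [15]. We extend this bound, with a different class and a different proof, to the worst realized outcome of mechanisms that are only SP in expectation.

For such mechanisms, work on the sum of costs has focused on the expected ratio [1, 9, 14], where lower bounds cannot exceed 2. Meir [9] introduced the three-agent proportional distance rule that we use, and proved that it is SP. Our contribution in Section 3.2 is the analysis of its sampled version. Procaccia, Wajc and Zhang [13] study tradeoffs between approximation and variance on the line.

#### 1.3.3 Voting

Fain et al. [6] proposed the second moment of the approximation ratio as a measure of risk in metric voting. Fain, Goel, Munagala and Prabhu [5] bound it using three sampled voters. We borrow their idea of bounding a squared distance by products of independent distances. Fain, Fan and Munagala [4] bound any fixed moment with a constant number of samples. The last two papers do not require truthfulness. Our results show that, for realizable agents, a bounded second moment is compatible with truthfulness, whereas a bounded moment of order above four is not.

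#### 1.3.4 Other related work

Gibbard [7] showed that SP lotteries on unrestricted ordinal preferences are mixtures of one-agent rules and two-outcome rules. Hylland [8] proved a random dictatorship theorem for unrestricted cardinal preferences. Neither theorem applies to our domain, but Gibbard's two-outcome components motivate the invariant of Section 4. We also use two standard tools: an agent's set of attainable outcomes [2], and an envelope argument [12].

## 2 Model and Notations

### 2.1 Binary Classification with Realizable Agents

A concept class $\mathcal C$ and a finite list $X$ of input points are public. Points may repeat. We identify concepts that agree on $X$, and write $d(c,c')$ for the fraction of $X$ on which $c$ and $c'$ differ. This is a metric. Rescaling it affects neither incentives nor ratios, and we do so when convenient.

There are $n$ agents, with public positive weights $w_i$ that sum to 1. The largest weight is $w_{\max}$. The labels of agent $i$ are given by a private concept $f_i\in\mathcal C$, and her cost for the outcome $c$ is $d(f_i,c)$. For a profile $f=(f_1,\dots,f_n)$, the *risk* and the optimal risk are

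$$R(c,f)=\sum_i w_i\,d(f_i,c),\qquad r^*(f)=\min_{c\in\mathcal C}R(c,f).$$

We denote an optimal concept by $c^*$, and omit $f$ when it is clear. By the triangle inequality,

$$R(c)\le r^*+d(c,c^*).\tag{1}$$

### 2.2 Mechanism Properties

A mechanism $\mathbf M$ maps each profile to a lottery over $\mathcal C$. It may depend on $X$ and on the weights, and it makes no payments.

**Definition 2.1.** *A mechanism is* strategyproof *(SP) if no agent can lower her expected cost by reporting another concept, whatever the others report. It is* universally SP *if it is a fixed lottery over deterministic SP mechanisms.*

Our lower bounds thus use only realizable lies. Our upper bounds also withstand non-realizable lies, since each report can first be replaced by a nearest concept.

**Definition 2.2.** *For $t\ge1$, the* failure probability *of $\mathbf M$ is*

$$\mathrm{fail}_t(\mathbf M)=\max_f\ \Pr_{c\sim\mathbf M(f)}\big[R(c,f)>t\cdot r^*(f)\big].$$

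We will often treat a block of agents as a single agent.

**Lemma 2.3.** *If $w_{\max}\le1/k$, the agents can be split into $k$ nonempty blocks of weight at most $2/k$ each. For any partition, restricting an SP mechanism to profiles that are constant on blocks gives an SP mechanism for the blocks.*

*Proof.* Add the agents one at a time to a currently lightest block. That block weighs at most $1/k$ before the addition, and no block stays empty because $n\ge k$. For the second claim, let the members of a block switch from their common true concept to a common lie, one at a time. No switch lowers their common expected cost. ∎

## 3 Choosing One of the Agents' Classifiers

### 3.1 Dictator Mechanisms

We start with two mechanisms from [11]. The *heaviest dictator* (**HD**) returns $f_h$ for an agent $h$ of maximal weight. If $w_{\max}\le\frac12$, then

$$R(f_h)\le\sum_{i\ne h}w_i\big(d(f_i,c^*)+d(f_h,c^*)\big)=r^*+(1-2w_h)\,d(f_h,c^*)\le\Big(\frac1{w_{\max}}-1\Big)r^*.\tag{2}$$

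The *weighted random dictator* (**WRD**) returns $f_i$ with probability $w_i$. The expected distance of its output from $c^*$ is $r^*$, so (1) and Markov's inequality give $\mathrm{fail}_t(\mathbf{WRD})\le1/(t-1)$ for $t>1$.

A theorem of Dokow et al. [3] implies that this rate is optimal under universal strategyproofness.

**Proposition 3.1.** *There are $X$, $\mathcal C$ and a constant $\alpha_1>0$ such that, for all weights and all $1\le t\le1/(12w_{\max})$, every universally SP mechanism has $\mathrm{fail}_t\ge\alpha_1/t$.*

The proofs omitted from this section are in Appendix A.

### 3.2 A Quadratic Tail

To do better, we let the reports influence the choice of the dictator. The following mechanism runs Meir's rule [9] on a random triple.

---

**Mechanism 1** The Random Proportional Distance Mechanism (**RPD**)

1. Draw three agents independently according to the weights. Let $x_1,x_2,x_3$ be their reports.
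2. If the three reports coincide, return the common report.
3. Otherwise return $x_1,x_2,x_3$ with probabilities proportional to $d(x_2,x_3)$, $d(x_1,x_3)$, $d(x_1,x_2)$, respectively.

---

**Theorem 3.2.** *For realizable agents, any concept class and any weights, **RPD** is SP and has expected risk at most $2r^*$. Its output $c$ satisfies $\mathbb E[d(c,c^*)^2]\le3(r^*)^2$. Consequently, for all $t>1$,*

$$\mathrm{fail}_t(\mathbf{RPD})\le\frac3{(t-1)^2}.$$

No other way of selecting a dictator has a better rate. A distant agent can gain influence by posing as a moderate one, and the only compensation available for her honesty is a chance of being selected.

**Theorem 3.3.** *For all weights and all $1\le t\le1/(12w_{\max})$, there are $X$ and $\mathcal C$ on which every SP mechanism that always returns a reported concept has $\mathrm{fail}_t\ge1/(21t^2)$.*

*Proof.* Let $k=\lceil3t\rceil+2\le6t$, and form $k$ blocks by Lemma 2.3. Let $X$ consist of $k$ groups of $k$ points, and let $d$ count disagreements. The class contains the all-negative concept $o$. For each $i$ it also contains a concept $y_i$ that is positive on exactly one point, lying in group $i$, and a concept $z_i$ that is positive exactly on group $i$.

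When every block $j$ reports $y_j$, some $y_i$ is returned with probability at least $1/k$. Now let the true concept of block $i$ be $z_i$. We have $d(z_i,y_i)=k-1$, and $d(z_i,y_j)=k+1$ for $j\ne i$. Reporting $y_i$ therefore costs the block at most $k+1-2/k$. Reporting $z_i$ costs $(1-p)(k+1)$, where $p$ is the probability that $z_i$ is then returned. Strategyproofness gives

$$p\ge\frac2{k(k+1)}\ge\frac1{21t^2}.$$

In this profile $R(o)\le3$, whereas $R(z_i)\ge(1-\frac2k)(k+1)>k-2\ge3t$. ∎

## 4 Arbitrary Strategyproof Mechanisms

The last argument breaks down if the mechanism may return any concept. It could then answer the report $z_i$ by occasionally returning $y_i$, which satisfies the distant agent at little cost to the others. We now show that such a policy cannot be maintained when *two* agents may be distant.

**Theorem 4.1.** *There are a concept class $\mathcal C^\circ$ of VC dimension at most 4 and an absolute constant $\alpha_0>0$ such that the following hold for realizable agents with any weights.*

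1. *For every $1\le t\le1/(12w_{\max})$ there is a finite $X$ on which every SP mechanism has $\mathrm{fail}_t\ge\alpha_0t^{-4}$.*
2. *For every $1\le t<\frac1{2w_{\max}}-1$ there is a finite $X$ on which every SP mechanism has $\mathrm{fail}_t>0$.*

**Corollary 4.2.** *Consider $n\ge12$ equally weighted realizable agents, and a mechanism for $\mathcal C^\circ$ that is SP on every finite $X$.*

- *If it guarantees ratio $t$ with probability $1-\delta$, then $t\ge\min\{(\alpha_0/\delta)^{1/4},\,n/12\}$.*
- *If it guarantees ratio $t$ with certainty, then $t\ge n/2-1$.*
- *If it guarantees $\mathbb E[R^p]\le K\cdot(r^*)^p$ for some $p>4$, then $K\ge\alpha_0(n/12)^{p-4}$.*

The last item follows from part 1 with $t=n/12$ and Markov's inequality.

### 4.1 The Concept Class

The input space consists of four disjoint copies $T_0,\dots,T_3$ of $[-1,1]$. For $z\in\{0,1\}$ and $q\in[-1,1]^3$, define the concept $[z;q]$ as follows. It is positive on all of $T_0$ if $z=1$, and negative on all of $T_0$ if $z=0$. For $\ell=1,2,3$, it is positive on the points of $T_\ell$ below $q_\ell$.

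The class $\mathcal C^\circ$ contains all the *remote* concepts $[1;q]$, together with four *core* concepts

$$a^\tau=[0;(-1,\tau,-1)],\qquad b^\tau=[0;(1,\tau,\tau)],\qquad\tau=\pm1.$$

In the core, the third coordinate is the conjunction of the first two. We call $\{a^+,a^-\}$ and $\{b^+,b^-\}$ the two *sides*. No two points of the same $T_\ell$ are shattered, so the VC dimension is at most 4.

Given positive integers $L,D,N$, let $\lambda=(L,1,1)$ and $\Lambda=L+2$. Consider the grid of spacing $1/N$ in $[-1,1]$. The list $X(L,D,N)$ contains $DN$ points of $T_0$, and $\lambda_\ell$ copies of the midpoint of each grid cell of $T_\ell$. On this list every concept is equivalent to one with $q$ on the grid, and after rescaling,

$$d\big([z;q],[z';q']\big)=D|z-z'|+\sum_{\ell=1}^3\lambda_\ell|q_\ell-q'_\ell|.\tag{3}$$

There are thus three scales:

- Concepts on the same side are at distance at most 4.
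- Concepts on opposite sides are at distance between $2L$ and $2\Lambda=2L+4$.
- A core concept and a remote concept are at distance between $D$ and $D+2\Lambda$.

### 4.2 Three Incompatible Requirements

The heart of the proof is a statement that involves neither weights nor risk.

**Proposition 4.3.** *There are an absolute integer $A\ge1$ and an absolute constant $\gamma\in(0,\frac14]$ with the following property. Let $k\ge3$, $L\ge Ak$ and $D\ge2\Lambda$ be integers, and let $\eta=\gamma/(k^2D)$. For all sufficiently large $N$, no SP mechanism for $k$ agents on $X(L,D,N)$ satisfies all of the following.*

- **(P1)** *If at most two reports are remote, the output is remote with probability at most $\eta$.*
- **(P2)** *If all reports are in the core and at least $k-1$ are on one side, the output is on that side with probability at least $1-\eta$.*
- **(P3)** *If all agents report the same core concept, it is returned with probability at least $1-\eta$.*

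The proof, given in Appendix B, has four steps.

(a) Represent a lottery by the scaled mean of its vector $q$. The *menu* of an agent is the convex hull of the vectors she can obtain when the other reports are fixed.

(b) Move the agents from $a^-$ to $a^+$ one at a time. Some agent shifts the outcome by at least $1/k$. Her menu is then close to a polygon with an edge of at least that length in the direction from $a^-$ to $a^+$.

(c) Construct a functional of the menu that detects such an edge. Strategyproofness forces it to stay constant, up to $O(D\eta)$, when another agent changes from $a^\tau$ to $b^\tau$. The intuition is that this agent's preference between $a^+$ and $a^-$ has not changed.

(d) After $k-1$ such changes, all the other agents are on the $b$ side, and the functional must be close to zero. Hence $kD\eta=\Omega(1/k)$.

*Proof of Theorem 4.1.* Split the agents into $k\ge3$ blocks of weight at most $\bar w$ each, and take $L,D,\eta,N$ as in Proposition 4.3. Suppose that

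$$t<\frac{1-2\bar w}{2\bar w+2\Lambda/D}\qquad\text{and}\qquad t<\frac{1-\bar w}{\bar w+2/L}.\tag{4}$$

We claim that every SP mechanism has $\mathrm{fail}_t>\eta$. By Lemma 2.3 and Proposition 4.3, it suffices to check that each outcome restricted by (P1)–(P3) is a failure.

- In (P1), a core concept has risk at most $2\bar wD+2\Lambda$, and a remote concept has risk at least $(1-2\bar w)D$.
- In (P2), a concept on the majority side has risk at most $2\bar wL+4$, and any other concept has risk at least $2(1-\bar w)L$.
- In (P3), the optimal risk is zero, and every other concept has positive risk.

Together with (4), this proves the claim.

For part 1, let $k=\lceil6t\rceil+5\le12t$. Lemma 2.3 allows $\bar w=2/k$. Put $L=Ak$ and $D=k\Lambda$. The two bounds in (4) are at least $(k-4)/6$ and $(k-2)/4$, and both exceed $t$. Therefore

$$\mathrm{fail}_t>\frac\gamma{k^3\Lambda}\ge\frac\gamma{(A+1)(12t)^4}.$$

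For part 2, the hypothesis implies $w_{\max}<\frac14$, so $n\ge5$. Use singleton blocks, with $k=n$ and $\bar w=w_{\max}$. Both inequalities in (4) hold once $L$ and $D/\Lambda$ are large enough. ∎

## 5 Discussion

Table 1 collects the results.

| Guarantee | Mechanisms | Lower bound | Upper bound |
|---|---|---|---|
| Failure probability | universally SP | $\Omega(t^{-1})$ (Prop. 3.1) | $O(t^{-1})$ (**WRD**) |
| Failure probability | SP, returning a report | $\Omega(t^{-2})$ (Th. 3.3) | $O(t^{-2})$ (Th. 3.2) |
| Failure probability | all SP | $\Omega(t^{-4})$ (Th. 4.1) | $O(t^{-2})$ (Th. 3.2) |
| Ratio with certainty | all SP | $n/2-1$ (Th. 4.1) | $n-1$ (**HD**, Eq. (2)) |

*Table 1: Worst-case bounds over concept classes and datasets, for equally weighted realizable agents and $2\le t\le n/12$.*

The best of five independent random dictators fails with probability at most $(t-1)^{-5}$. By Theorem 4.1, no SP mechanism matches this when $t$ and $n$ are large. Even five repetitions thus give a level of confidence that is incompatible with truthfulness.

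### Implications for Facility Location

The proof of Theorem 3.2 uses only the triangle inequality, so it applies to locating one facility in any metric space. By (3), Theorem 4.1 holds for finite subsets of $\mathbb R^4$ with the $\ell_1$ metric, where the agents and the facility use the same set of locations. In particular, the bounded higher moments of [4] cannot in general be obtained truthfully beyond order four.

### Future Work

The main remaining question is the exponent for unrestricted mechanisms. By Theorem 3.3, improving on $t^{-2}$ requires returning classifiers that nobody reported. Our lower bound also relies on large gaps between concepts, and we do not know whether it holds for classes such as linear separators. Finally, our results do not determine the best constant for the *expected* ratio with realizable agents.

## A Proofs of Section 3

### A.1 Proof of Proposition 3.1

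We use the following theorem of Dokow et al. [3]. *On every sufficiently long discrete cycle, for any number of agents, each deterministic SP mechanism that is onto has an agent whose report is always within distance 1 of the outcome.*

Fix such a cycle with $2m$ vertices, where $m\ge2$. It is isometric to the class of thresholds and their complements on $m$ points, with $d$ counting disagreements.

Let $\mathbf M$ be universally SP, and let $\eta=\mathrm{fail}_t(\mathbf M)$. A deterministic mechanism that is not onto fails on one of the $2m$ unanimous profiles. Such mechanisms therefore have total probability at most $2m\eta$.

Form $k=\lceil4t\rceil+3\le8t$ blocks by Lemma 2.3. For some block, with probability at least $(1-2m\eta)/k$, the drawn mechanism is onto and its distinguished agent lies in that block. Place this block at a vertex $c$, and all other agents at the opposite vertex.

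In this profile $r^*\le2m/k$, while every outcome within distance 1 of $c$ has risk at least $(1-2/k)(m-1)$. The ratio is at least $(k-2)/4>t$. Thus $\eta\ge(1-2m\eta)/k$, which gives

$$\eta\ge\frac1{k+2m}\ge\frac1{(8+2m)\,t}.\qquad∎$$

### A.2 Proof of Theorem 3.2

**Strategyproofness.** This follows from [9]. We include a short proof for completeness.

Condition on the draw. An agent who is not drawn has no influence, and a truthful agent who is drawn at least twice has cost zero. So consider an agent drawn once, with true concept $x$, and let $y,z$ be the other two reports. Put $a=d(x,y)$, $b=d(x,z)$ and $g=d(y,z)$. If $g=0$, the output is $y$ whatever she reports. Otherwise her truthful cost is $h=2ab/(a+b+g)$.

For a lie $x'$, put $a'=d(x',y)$, $b'=d(x',z)$ and $e=d(x,x')$. Her cost becomes $h'=(ge+b'a+a'b)/(a'+b'+g)$, and

$$(a'+b'+g)(h'-h)=ge+(b'-b)(a-h)+(a'-a)(b-h).\tag{5}$$

By the triangle inequality, $a-h=a(a+g-b)/(a+b+g)\ge0$, and likewise $b-h\ge0$. Moreover,

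$$(a-h)+(b-h)=\frac{(a-b)^2+g(a+b)}{a+b+g}\le g.$$

Since $|a'-a|\le e$ and $|b'-b|\le e$, the right side of (5) is nonnegative.

**Second moment.** Write $d_{ij}=d(x_i,x_j)$ and $\rho_i=d(x_i,c^*)$. The $\rho_i$ are independent, with mean $r^*$. For every ordering $(i,j,l)$ of $(1,2,3)$,

$$\rho_i^2d_{jl}\le\rho_i(\rho_j+d_{ij})\,d_{jl}\le\rho_i\rho_j\,d_{jl}+\rho_i(\rho_j+\rho_l)\,d_{ij}.$$

Summing over the six orderings and dividing by 2 gives

$$\rho_1^2d_{23}+\rho_2^2d_{13}+\rho_3^2d_{12}\le(\rho_1\rho_2+\rho_1\rho_3+\rho_2\rho_3)(d_{12}+d_{13}+d_{23}).$$

Given the draw, the expectation of $d(c,c^*)^2$ is therefore at most $\rho_1\rho_2+\rho_1\rho_3+\rho_2\rho_3$. This also holds when the three reports coincide. Hence $\mathbb E[d(c,c^*)^2]\le3(r^*)^2$. The tail bound follows from (1) and Markov's inequality.

**Expected risk.** Draw a fourth report $x_4$ in the same way. Let $g_l$ be the expected distance from $x_l$ to the output of steps 2–3 on the other three reports. By symmetry, the expected risk is $\mathbb E[\frac14\sum_lg_l]$. It suffices to prove

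$$\tfrac14\textstyle\sum_lg_l\le\tfrac12\sum_l\rho_l.\tag{6}$$

For $\{i,j,l\}=\{1,2,3\}$, put $m_i=(d_{jl}+d_{i4})/2$ and $z_i=(d_{jl}-d_{i4})/2$. Let

$$\bar m=\max_im_i,\qquad T=\sum_im_i,\qquad Z=\sum_iz_i^2.$$

By the triangle inequality, $\bar m$ is at most the right side of (6). We show that it is at least the left side.

If three reports coincide and the remaining one is at distance $\Delta$ from them, the left side is $\Delta/4$ and $\bar m=\Delta/2$. Otherwise $g_l=P/s_l$, where $s_l>0$ is the perimeter of the triple that omits $x_l$, and

$$P=d_{12}d_{34}+d_{13}d_{24}+d_{14}d_{23}=\sum_i(m_i^2-z_i^2)\le\bar mT-Z.$$

Write $s_l=T+\zeta_l$. The four numbers $\zeta_l$ are the sums $\pm z_1\pm z_2\pm z_3$ with an even number of minus signs, so they have mean 0 and mean square $Z$. Also $g_l\le T$, because the sum $2T$ of the six distances is at least three times the largest of them. The identity

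$$\frac1{s_l}=\frac1T-\frac{\zeta_l}{T^2}+\frac{\zeta_l^2}{T^2s_l}$$

now gives

$$\frac14\sum_lg_l=\frac PT+\frac1{4T^2}\sum_l\zeta_l^2g_l\le\bar m-\frac ZT+\frac ZT=\bar m.\qquad∎$$

## B Proofs of Section 4

We prove Proposition 4.3. Suppose that an SP mechanism satisfies (P1)–(P3). Put

$$\varepsilon=3D\eta=3\gamma/k^2\le\tfrac1{12},$$

and assume that $N$ is large enough that

$$(5+2\Lambda)\sqrt{\Lambda/N}\le\varepsilon.\tag{7}$$

In particular, $\Lambda/N\le\varepsilon$. For $u\in\mathbb R^3$, we write $|u|$ for the maximum norm. All constants in $O(\cdot)$ are absolute: they do not depend on $A,\gamma,k,L,D,N$ or on the mechanism.

### B.1 Nearly Linear Utilities

For a lottery $\mu$, define $Q(\mu)\in\mathbb R^3$ by $Q_\ell(\mu)=\lambda_\ell\,\mathbb E_{[z;q]\sim\mu}[q_\ell]$. For $u\in\mathbb R^3$, define

$$G_u([z;q])=|u|(Dz+\Lambda)-\sum_\ell\lambda_\ell\,\big|\,u_\ell-|u|\,q_\ell\,\big|,$$

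and let $G_u(\mu)$ be its expectation under $\mu$. This function is positively homogeneous in $u$. For $u\ne0$, let $\langle u\rangle$ be the remote concept obtained by rounding each coordinate of $u/|u|$ to the nearest grid value, with a fixed rule for ties.

**Lemma B.1.** *Fix the reports of all agents but one, with at most one of them remote. Let $\mu_x$ be the lottery when the remaining agent reports $x$.*

1. *We have $G_u(\mu_x)=u\cdot Q(\mu_x)+r_x(u)$, where $r_x(0)=0$ and $r_x$ is $\varepsilon$-Lipschitz in the maximum norm.*
2. *For $u\ne0$, the report $\langle u\rangle$ maximizes $G_u(\mu_x)$ up to an additive $|u|\Lambda/N$.*
3. *A core report $[0;v]$ maximizes $v\cdot Q(\mu_x)$ up to an additive $\varepsilon$.*

*Proof.* For a core outcome, each $q_\ell$ is $\pm1$. Thus $\big|u_\ell-|u|q_\ell\big|=|u|-u_\ell q_\ell$, and $G_u=\sum_\ell\lambda_\ell u_\ell q_\ell$. For a remote outcome, the difference between $G_u$ and this sum vanishes at $u=0$, and it is Lipschitz in $u$ with constant $D+4\Lambda\le3D$. By (P1), remote outcomes have probability at most $\eta$. This proves part 1.

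By (3), $G_{u/|u|}(c)$ is within $\Lambda/(2N)$ of $D+\Lambda-d(\langle u\rangle,c)$ for every $c$. Part 2 follows from strategyproofness for the true concept $\langle u\rangle$.

Finally, an agent with core concept $[0;v]$ has expected cost $\Lambda-v\cdot Q(\mu_x)+D\Pr_{\mu_x}[\text{remote}]$. The last term lies in $[0,\varepsilon]$, so strategyproofness gives part 3. ∎

The next lemma is an envelope formula that tolerates both the nonlinear term and the rounding.

**Lemma B.2.** *Let $g$ be the maximum of finitely many functions $g_i(s)=m_is+r_i(s)$ on $\mathbb R$, where $|m_i|\le\Lambda$ and each $r_i$ is $\varepsilon$-Lipschitz. Let $\sigma>0$, and let $i(s)$ be a measurable choice with $g_{i(s)}(s)\ge g(s)-\sigma$ for almost all $s$ in an interval $U$ of length 2. Then*

$$\int_U|g'(s)-m_{i(s)}|\,ds\le6\varepsilon+(5+2\Lambda)\sqrt\sigma.$$

*Proof.* Let $\theta=\sqrt\sigma$ and $\Delta(s)=(g(s+\theta)-g(s))/\theta$. If $g_i(s)\ge g(s)-\sigma$, then the inequalities $g(s\pm\theta)\ge g_i(s\pm\theta)$ give

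$$\Delta(s-\theta)-\varepsilon-\theta\le m_i\le\Delta(s)+\varepsilon+\theta.$$

This applies both to $i(s)$ and to an exact maximizer $i^*$ at $s$. Wherever $g$ is differentiable we have $|g'(s)-m_{i^*}|\le\varepsilon$, since $g\ge g_{i^*}$ with equality at $s$. Hence, almost everywhere in $U$,

$$|g'(s)-m_{i(s)}|\le\Delta(s)-\Delta(s-\theta)+3\varepsilon+2\theta.$$

The integral of $\Delta(s)-\Delta(s-\theta)$ over $U$ is a difference of two integrals of $\Delta$ over intervals of length $\theta$. As $|\Delta|\le\Lambda+\varepsilon$, it is at most $2\theta(\Lambda+\varepsilon)$. The bound follows. ∎

### B.2 A Functional That Detects Edges

Let $e_2=(0,1,0)$. Fix a smooth, even, nonnegative function $\beta$ on $\mathbb R^3$ with $\beta(e_2)>0$, supported within Euclidean distance $\frac14$ of $\{e_2,-e_2\}$. Using the convention $\hat\psi(\xi)=\int\psi(u)e^{-iu\cdot\xi}\,du$, define $\psi$ by $\hat\psi=-\beta$. Then $\psi$ is a real, even Schwartz function.

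For a nonempty compact convex set $K\subset\mathbb R^3$, let

$$h_K(u)=\max_{x\in K}u\cdot x,\qquad\Phi(K)=\int_{\mathbb R^3}\psi(u)\,h_K(u)\,du.$$

Below, a *polygon* is a planar convex polygon in $\mathbb R^3$. A segment counts as a polygon with two opposite edges, and a point as a polygon with none.

**Lemma B.3.** *There is an absolute constant $\kappa>0$ such that the following hold.*

1. *If $K$ and $K'$ are at Hausdorff distance $\rho$, then $|\Phi(K)-\Phi(K')|=O(\rho)$.*
2. *If a polygon $K$ has an edge of length $\alpha$ parallel to $e_2$, then $\Phi(K)\ge\kappa\alpha$.*
3. *If a polygon $K$ lies in the plane $\{x_2=x_3\}$, then $\Phi(K)=0$.*

*Proof.* Part 1 holds because $|h_K(u)-h_{K'}(u)|=O(\rho|u|)$.

Let $K$ be a polygon with edge vectors $E_1,\dots,E_m$. Along its boundary, a linear function rises once from its minimum to its maximum and then falls back. Thus $h_K(u)+h_K(-u)=\frac12\sum_j|u\cdot E_j|$. Since $\psi$ is even,

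$$\Phi(K)=\frac14\sum_jJ(E_j),\qquad\text{where}\quad J(E)=\int\psi(u)\,|u\cdot E|\,du.$$

Use the identity $|x|=\frac1\pi\int_{\mathbb R}(1-\cos\theta x)\,\theta^{-2}\,d\theta$. By Fubini's theorem and $\hat\psi(0)=0$,

$$J(E)=\frac1\pi\int_{\mathbb R}\frac{\beta(\theta E)}{\theta^2}\,d\theta\ \ge0.$$

Part 2 follows with $\kappa=J(e_2)/4>0$. The plane $\{x_2=x_3\}$ is at distance $1/\sqrt2$ from $\pm e_2$, so it misses the support of $\beta$. This gives part 3. ∎

### B.3 The Functional Is Nearly Conserved

Fix one agent, whom we call the *probe*. Given the reports of the others, her *menu* is the convex hull of the vectors $Q(\mu_x)$ over all her possible reports $x$.

**Lemma B.4.** *Suppose that all agents other than the probe report core concepts. If one of them changes her report from $a^\tau$ to $b^\tau$, the value of $\Phi$ on the probe's menu changes by $O(\varepsilon)$.*

*Proof.* Call this second agent the *mover*, and keep the other $k-2$ reports fixed. Let $\mu(x,y)$ be the lottery when the probe reports $x$ and the mover reports $y$. Lemma B.1 applies to each of these two agents, whatever the other one reports. Let $K_y$ be the probe's menu when the mover reports $y$.

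**The probe's incentives.** Define

$$F_y(u)=\max_xG_u(\mu(x,y)),\qquad Q_y(u)=Q\big(\mu(\langle u\rangle,y)\big).$$

The function $F_y$ is Lipschitz, and Lemma B.1(1) gives

$$|F_y(u)-h_{K_y}(u)|\le\varepsilon|u|.\tag{8}$$

Consider a segment of length 2 parallel to the $\ell$-th axis, on which $|u|\le H$ for some $H\ge1$. By parts 1 and 2 of Lemma B.1, we may apply Lemma B.2 to this segment with $\sigma=H\Lambda/N$. By (7), the integral of $|\partial_\ell F_y-(Q_y)_\ell|$ along it is at most $7\varepsilon\sqrt H$.

Tile $\mathbb R^3$ by cubes of side 2, and sum these estimates with the weight $\omega(u)=(1+|u|)^{-5}$. Since $\sum_{H\ge1}H^2\cdot H^{-5}\cdot\sqrt H$ converges, we obtain, for every $y$,

$$\int\omega(u)\,\|\nabla F_y(u)-Q_y(u)\|_1\,du=O(\varepsilon).\tag{9}$$

**The mover's incentives.** Define

$$v_s=(s,1,s)\ \text{ if }\tau=+1,\qquad v_s=(s,-1,-1)\ \text{ if }\tau=-1,$$

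and let $\dot v$ be the constant derivative of $v_s$. Then $a^\tau=[0;v_{-1}]$ and $b^\tau=[0;v_1]$. Also $|\dot v|=1$, and $|v_s|=1$ for $s\in[-1,1]$. Put

$$y_s=\langle v_s\rangle,\qquad W(u,s)=\max_yG_{v_s}\big(\mu(\langle u\rangle,y)\big).$$

Parts 1 and 2 of Lemma B.1, now applied to the mover, give

$$|W(u,s)-v_s\cdot Q_{y_s}(u)|\le2\varepsilon\qquad(-1\le s\le1).\tag{10}$$

Parts 1 and 3 give

$$|W(u,-1)-v_{-1}\cdot Q_{a^\tau}(u)|\le2\varepsilon,\qquad|W(u,1)-v_1\cdot Q_{b^\tau}(u)|\le2\varepsilon.\tag{11}$$

Lemma B.2 in the variable $s$, with $\sigma=\Lambda/N$, gives for every $u\ne0$

$$\int_{-1}^1|\partial_sW(u,s)-\dot v\cdot Q_{y_s}(u)|\,ds\le7\varepsilon.\tag{12}$$

The maps $u\mapsto\langle u\rangle$ and $s\mapsto y_s$ are measurable and take finitely many values, so all these functions are jointly measurable.

**Combining the two.** The second coordinate of $v_s$ is always $\tau$. Hence $|v_s\cdot\xi|\ge1-\sqrt3/4>\frac12$ for all $s\in[-1,1]$ and all $\xi$ in the support of $\beta$. We may therefore define $\varphi_s$ by

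$$\hat\varphi_s(\xi)=\frac{\beta(\xi)}{i\,v_s\cdot\xi},$$

with value zero outside that support. This transform is odd, purely imaginary, compactly supported, and smooth in $(s,\xi)$. Thus $\varphi_s$ and $\dot\varphi_s=\partial_s\varphi_s$ are real Schwartz functions, and both are $O(\omega)$ uniformly in $s$. By construction, and then by differentiating in $s$,

$$v_s\cdot\nabla\varphi_s=-\psi,\qquad\dot v\cdot\nabla\varphi_s+v_s\cdot\nabla\dot\varphi_s=0.\tag{13}$$

Let $\Gamma(s)=\int\varphi_s(u)\,W(u,s)\,du$. For $(y,s)=(a^\tau,-1)$ and for $(y,s)=(b^\tau,1)$,

$$\begin{aligned}
\Phi(K_y)&=\int\psi\,F_y+O(\varepsilon)&&\text{(by (8))}\\
&=\int\varphi_s\;v_s\cdot\nabla F_y+O(\varepsilon)&&\text{(by (13), integrating by parts)}\\
&=\int\varphi_s\;v_s\cdot Q_y+O(\varepsilon)&&\text{(by (9))}\\
&=\Gamma(s)+O(\varepsilon)&&\text{(by (11)).}
\end{aligned}$$

It remains to compare the two values of $\Gamma$. Since $W$ is Lipschitz in $s$,

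$$\begin{aligned}
\Gamma(1)-\Gamma(-1)&=\int_{-1}^1\!\int\big(\dot\varphi_sW+\varphi_s\,\partial_sW\big)\,du\,ds\\
&=\int_{-1}^1\!\int(\dot\varphi_sv_s+\varphi_s\dot v)\cdot Q_{y_s}\,du\,ds+O(\varepsilon)&&\text{(by (10), (12))}\\
&=\int_{-1}^1\!\int(\dot\varphi_sv_s+\varphi_s\dot v)\cdot\nabla F_{y_s}\,du\,ds+O(\varepsilon)&&\text{(by (9))}\\
&=-\int_{-1}^1\!\int(v_s\cdot\nabla\dot\varphi_s+\dot v\cdot\nabla\varphi_s)\,F_{y_s}\,du\,ds+O(\varepsilon)&&\text{(by parts).}
\end{aligned}$$

The last integral vanishes by (13). ∎

### B.4 The Menus at the Two Ends

**Lemma B.5.** *If all agents other than the probe report concepts on one side, then, whatever the probe reports, the output is on that side with probability at least $1-3/L$.*

*Proof.* Suppose that some report $x$ puts probability $p$ outside that side. Consider a probe whose true concept is on the opposite side. By (P2), her truthful cost is at least $2L(1-\eta)$. A remote outcome costs her at most $D+2\Lambda\le2D$. By (P1), reporting $x$ therefore costs her at most $2L(1-p)+4+2D\eta$. Strategyproofness gives

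$$2Lp\le4+2L\eta+2D\eta\le4+\varepsilon\le6.\qquad∎$$

*Proof of Proposition 4.3.* For $0\le j\le k$, let $Q^j$ be the value of $Q$ when agents $1,\dots,j$ report $a^+$ and the rest report $a^-$. By (P3), $Q^k_2-Q^0_2\ge2-4\eta\ge1$. Choose $j$ with

$$Q^j_2-Q^{j-1}_2\ge1/k,$$

and let agent $j$ be the probe. Let $K^a$ be her menu when the agents before her report $a^+$ and those after her report $a^-$. Let $K^b$ be her menu when they report $b^+$ and $b^-$, respectively. Applying Lemma B.4 once for each of the other agents gives

$$|\Phi(K^a)-\Phi(K^b)|=O(k\varepsilon).\tag{14}$$

Both concepts on the $b$ side have $q_2=q_3$. By Lemma B.5, every $x\in K^b$ therefore satisfies $|x_2-x_3|\le6/L$. Replacing $x_3$ by $x_2$ maps $K^b$ onto a polygon in the plane $\{x_2=x_3\}$, and moves each point by at most $6/L$. Parts 1 and 3 of Lemma B.3 give

$$|\Phi(K^b)|=O(1/L).\tag{15}$$

Both concepts on the $a$ side have $q_3=-1$, so every $x\in K^a$ satisfies $|x_3+1|\le6/L$. Every such point also has $x_1\ge-L$. The points $Q^{j-1}$ and $Q^j$ belong to $K^a$, and by (P2) their first coordinates are at most $-L+2L\eta\le-L+\varepsilon$.

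Project $K^a$ onto the plane $\{x_3=-1\}$, and take the convex hull of the projection with the two points

$$(-L,\,Q^{j-1}_2,\,-1)\qquad\text{and}\qquad(-L,\,Q^j_2,\,-1).$$

The result is a polygon within Hausdorff distance $6/L+\varepsilon$ of $K^a$. It lies in the half-plane $x_1\ge-L$, and both added points are on the boundary line of that half-plane. Hence it has an edge parallel to $e_2$ of length at least $1/k$. Parts 1 and 2 of Lemma B.3 give

$$\Phi(K^a)\ge\kappa/k-O(1/L+\varepsilon).\tag{16}$$

Combining (14)–(16), we find an absolute constant $C_0$ such that

$$\frac\kappa k\le C_0\Big(\frac1L+k\varepsilon\Big)\le\frac{C_0}k\Big(\frac1A+3\gamma\Big).$$

Neither $\kappa$ nor $C_0$ depends on $A$ or $\gamma$. Choosing $A$ large and $\gamma$ small yields a contradiction. ∎
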